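# Tracking versus Cross-Validation: the Price of Finding the Best Mixing Weight in Supervised Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-Sample SGD, due to Deng and Kpotufe, avoids cross-validating the weight of the source data by solving a single constrained convex program. Its benchmark is the better of the two datasets. Cross-validation aims at the best *weight*, whose risk can be smaller by a factor of the dimension. We ask how much of this gain can be obtained from $k$ convex programs.

We answer the question up to universal constants for a Gaussian linear target and a convex source loss. Let $\epsilon_Q=\sigma^2d/n_Q$ be the target-only risk, and let $\epsilon^*\in[\sigma^2/n_Q,\epsilon_Q]$ bound the risk of the best weight. Over sources of condition number at most $\kappa\in[d^4,\infty]$, the minimax risk is of order
$$\epsilon^*+\frac{\sqrt{\epsilon_Q\,\epsilon^*}}{k}\min\Big\{1,\frac{\log\kappa}{k}\Big\}+\frac{\sigma^2\log d}{n_Q}.$$
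For $k=1$ this rate is attained by the program behind Mixed-Sample SGD, once its slack is set to exactly $\epsilon_Q$. The lower bound allows arbitrary, adaptively chosen convex programs.

## 1 Introduction

In supervised transfer learning (STL), a learner holds a small sample from a target $Q$ and a sample of unknown relevance from a source $P$. A standard way to combine them is to minimize the weighted empirical risk $\hat R_P+\lambda\hat R_Q$. The weight $\lambda$ is usually cross-validated, which means training many models. Our aim is to determine how many are really needed.

For background, Deng and Kpotufe [1] propose to train just one. Their procedure adjusts a source/target sampling rate so as to track the program
$$\min_\theta\ \hat R_P(\theta)\quad\text{s.t.}\quad \hat R_Q(\theta)\le\min\hat R_Q+\text{slack}.\tag{1}$$
The slack is six times a high-probability bound on the excess risk of the target empirical risk minimizer (ERM). The solution of (1) attains the better of the source-only and target-only rates, so it competes with $\lambda=0$ and $\lambda=\infty$.

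An intermediate weight can be far better than both. This happens when the source is accurate in most directions, and wrong in a few where its loss is flat. Example 1 below is a least-squares problem in which both endpoints, and the solution of (1), have risk of order $\sigma^2d/n_Q$. The best weight there has risk $O(\sigma^2/n_Q)$. This raises the following question.

> How close can tracking come to the best weight, and how many convex programs does it take to close the gap?

The answer has three parts.

- **One program reaches the geometric mean.** With slack exactly $\epsilon_Q$, the solution of (1) has risk $O(\sqrt{\epsilon_Q\epsilon^*})$ for every convex source. Any other fixed multiple of $\epsilon_Q$ can forfeit the entire gain.
- **The remaining gain is expensive.** Let $\Gamma=\epsilon_Q/\epsilon^*$, and suppose $\epsilon^*\ge\sigma^2\log d/n_Q$. Then order $\min\{\Gamma^{1/2},\Gamma^{1/4}\sqrt{\log\kappa}\}$ programs are necessary and sufficient for risk $O(\epsilon^*)$.
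- **A logarithm always remains.** Unlimited computation cannot remove the term $\sigma^2\log d/n_Q$.

The upper bounds rest on a localization: a good model must fit the target labels about as well as the true model does. Only a window of slacks of width $\sqrt{\epsilon_Q\epsilon^*}$ therefore has to be searched.

The main difficulty is the lower bound. The learner sees all the target data and may use them to design its programs, so it need not stay on the path of weighted ERMs. We hide the useful part of the source at one of many levels of the source loss. We then show that no direction computable from the target data is correlated enough with the truth to expose that part from another level.

**Further Background.** Weighted ERM for transfer is analyzed by Ben-David et al. [2]. Programs like (1) come from Hanneke and Kpotufe [3, 4], who also show that in convex problems their moduli of transfer express no gain over the better dataset. Gains from intermediate weights in linear regression are studied in [5, 6].

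When the source loss is quadratic, the weighted ERMs are ordered linear smoothers. Kneip [7] and Bellec and Yang [8] show that these can be tuned with remainder $O(\sigma^2/n_Q)$. Our $\log d$ lower bound shows that this fails for convex sources in general.

Setting the slack to the noise level is Morozov's discrepancy principle [9]. The closest precedents for our one-program bound are Blanchard, Hoffmann and Reiß [10], for linear spectral methods, and Chatterjee [11], for norm penalties. Our bound compares directly with the best weight for an arbitrary convex penalty.

The cost of approximating a whole solution path is studied in [12–14], and Lemma 1 is a form of the inequality behind such results. Covering the whole path would give $\epsilon_Q$ where we obtain $\sqrt{\epsilon_Q\epsilon^*}$. Lower bounds on the size of a cover also say nothing about a learner that needs only one good model.

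We borrow two devices. The first is splitting a Gaussian observation by adding and subtracting noise [15, 16]. The second is masking weak correlations with a norm term, in the spirit of the wall function of Bubeck et al. [17].

## 2 Setup and Preliminaries

**Data.** We condition on the source sample and on the target design $\mathbf X_Q\in\mathbb R^{n_Q\times d}$, with $d\ge2$. Write $\hat\Sigma_Q=\mathbf X_Q^\top\mathbf X_Q/n_Q$.

**Assumption 1.** The target loss is the square loss, and $\hat\Sigma_Q$ is invertible. The target labels are $\mathbf X_Q\theta_Q^*+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$ and $\sigma$ is known.

**Assumption 2.** The empirical source risk $\hat R_P:\mathbb R^d\to\mathbb R$ is convex and has a unique minimizer.

No relation between $P$ and $Q$ is assumed. Excess risk is measured by $(\theta-\theta_Q^*)^\top\hat\Sigma_Q(\theta-\theta_Q^*)$. Upper bounds carry over to population risk, with a factor 2, whenever $\Sigma_Q\preceq2\hat\Sigma_Q$.

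**Standardized Coordinates.** Apply the change of variables $\theta\mapsto\sqrt{n_Q}\,\hat\Sigma_Q^{1/2}\theta/\sigma$. The source risk becomes a convex function $g$, and the target ERM becomes
$$y=\theta^*+\xi,\qquad \xi\sim N(0,I_d).$$
Excess risk becomes $\|\theta-\theta^*\|^2$, in units of $\sigma^2/n_Q$. We use these coordinates and units from now on, so that $\epsilon_Q$ corresponds to $d$. The least-squares residuals are pure noise independent of $y$, and we count them as internal randomness of the learner.

We say that $g$ has *condition number at most $\kappa$* if it is $\mu$-strongly convex and $L$-smooth with $L/\mu\le\kappa$. The value $\kappa=\infty$ imposes nothing beyond Assumption 2.

**The Best Weight.** For $t\in(0,\infty)$, let
$$\theta_t(y)=\arg\min_\theta\Big\{t\,g(\theta)+\tfrac12\|\theta-y\|^2\Big\},\qquad \rho_t=\|\theta_t(y)-y\|.$$
This is the weighted ERM with $\lambda=n_Q/(2\sigma^2t)$. The endpoints are the target ERM $\theta_0=y$ and the source ERM $\theta_\infty=\arg\min g$. The path is continuous on $[0,\infty]$ by Lemma 1 below.

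**Definition 1.** The *risk of the best weight* is $r^*=\mathbb E\min_{t\in[0,\infty]}\|\theta_t(y)-\theta^*\|^2$.

The minimum is inside the expectation. Hence $r^*$ is at most the risk of every data-driven choice of weight, including cross-validation followed by refitting. In particular $r^*\le d$.

**Definition 2.** In one *solve*, the learner chooses a proper closed convex $\psi:\mathbb R^d\to(-\infty,\infty]$ such that $g+\psi$ has a minimizer. It receives a minimizer, together with the value and a subgradient of $g$ there. A *$k$-solve procedure* has unrestricted access to the target data and accesses $g$ through at most $k$ solves. It may be randomized and adaptive.

A weighted ERM on any fold of the target data is one solve. So is program (1) with any slack, and so is one gradient evaluation (take $\psi$ to be the indicator of a point). Thus a run of an optimizer counts as one solve if only the solution of its program is used. If its intermediate iterates are used, each gradient evaluation counts as a solve.

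**Additional Notation.** The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only universal constants. For a random variable $X$, we write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

## 3 Procedure

**Key Convex Programs.** In standardized coordinates, (1) reads
$$\theta[\rho]=\arg\min\{g(\theta):\|\theta-y\|\le\rho\}.\tag{2}$$
A slack of $A\epsilon_Q$ corresponds to the radius $\rho=\sqrt{Ad}$. We call $\sqrt d$ the *critical radius*, since it is the typical distance from $y$ to $\theta^*$.

**Searching Around the Critical Radius.** Algorithm 1 solves (2) for a few radii near the critical one. It compares the solutions on an independent copy of the target data.

> **Algorithm 1: Slack Search**
>
> **Input:** $\alpha\in(0,1]$, $\tau\in(0,\frac12]$, and a finite set $\mathcal Z\subset[0,\infty)$ containing $0$. Optionally, an integer $m$ and a finite bound $\kappa$ on the condition number.
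>
> 1. Draw $\zeta\sim N(0,I_d)$. Set $y^+=y+\sqrt\alpha\,\zeta$ and $y^-=y-\zeta/\sqrt\alpha$. Set $c=\sqrt{1+\alpha}$ and $c'=\sqrt{1+1/\alpha}$. All programs below use $y^+$ in place of $y$.
> 2. Compute the candidates $\theta_\infty$ and $\theta[c(\sqrt d\pm z)]$ for $z\in\mathcal Z$, omitting negative radii.
> 3. *(Only if $\kappa$ is given.)* Add the candidate $\theta[1]$. If it differs from $\theta_\infty$, set $t_0=1/\|\nabla g(\theta[1])\|$ and add $\theta_t$ for $t=t_0e^{i\Lambda/m}$, $i=1,\dots,m$. Here $\Lambda=\log(16\kappa d)$.
> 4. Let $K=2|\mathcal Z|$, plus $m+1$ if Step 3 is used. Set $u=\sqrt{2\log(K/\tau)}$.
>
> **Output:** a candidate $\hat\theta$ minimizing $\|y^--\theta\|^2+2c'u\,\|\theta-\theta_\infty\|$.

The algorithm makes at most $K$ solves. We can write $y^+=\theta^*+c\,\xi^+$ and $y^-=\theta^*+c'\xi^-$. The standard Gaussian vectors $\xi^+$ and $\xi^-$ are jointly Gaussian and uncorrelated, hence independent.

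## 4 Main Results

We start with a single program.

**Theorem 1 (One solve).** *Under Assumptions 1 and 2,*
$$\mathbb E\,\big\|\theta[\sqrt d]-\theta^*\big\|^2\lesssim\sqrt{d\,(r^*+1)}.$$

The constant in the slack matters, as the following example shows.

**Example 1.** Let $g(\theta)=\frac12\theta^\top H\theta$ with $H=\mathrm{diag}(d^{-2},1,\dots,1)$, and let $\theta^*=\sqrt d\,e_1$. Both ERMs have risk $d$. The weight $t=d$ has risk at most $1+(2d-1)/(d+1)^2\le2$.

The solution $\theta[\sqrt{Ad}]$ either equals $\theta_\infty=0$ or lies on the boundary of its constraint. Therefore
$$\big\|\theta[\sqrt{Ad}]-\theta^*\big\|\ge\min\big\{\sqrt d,\ \big|\sqrt{Ad}-\|\xi\|\big|\big\}.$$
For large $d$, the risk is $\Omega(d)$ whenever $A$ is bounded away from 1, as it is in [1]. At $A=1$, Theorem 1 gives $O(\sqrt d)$.

More solves close the gap, without knowledge of $r^*$.

**Theorem 2 (Oracle inequality).** *Fix an integer $m\ge1$. Let $\mathcal Z$ consist of the numbers $(1+1/m)^i-1$, for $i=0,1,\dots$, up to the first one exceeding $4\sqrt d$. Then Algorithm 1 without Step 3 makes $O(m\log d)$ solves, and*
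$$\mathbb E\|\hat\theta-\theta^*\|^2\le(1+\alpha)^2r^*+\frac{C}{\alpha^2}\left(\frac{\sqrt{d(r^*+1)}}{m}+\log\frac{md}{\tau}\right).$$
*Moreover, $\|\hat\theta-\theta^*\|\le\|\theta_\infty-\theta^*\|$ with probability at least $1-\tau$.*

**Adaptivity.** The last statement and the bound $r^*\le d$ show that the procedure still competes with both endpoints. Now take $m=\lceil\sqrt d\rceil$, fix $\tau$, and let $\alpha\to0$ slowly. The risk is then at most $(1+o(1))r^*$ whenever $r^*/\log d\to\infty$.

Our main theorem gives the optimal trade-off. Let $\mathcal F(d,r,\kappa)$ be the set of pairs $(g,\theta^*)$ with condition number at most $\kappa$ and $r^*\le r$. Define
$$\mathcal M_k(d,r,\kappa)=\inf_{\hat\theta}\ \sup_{\mathcal F(d,r,\kappa)}\mathbb E\|\hat\theta-\theta^*\|^2.$$
The infimum is over $k$-solve procedures, which may know $r$ and $\kappa$.

**Theorem 3 (Optimal trade-off).** *For all $d\ge2$, $r\in[1,d]$, $k\ge1$ and $\kappa\in[d^4,\infty]$,*
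$$\mathcal M_k(d,r,\kappa)\ \asymp\ r+\frac{\sqrt{dr}}{k}\min\Big\{1,\frac{\log\kappa}{k}\Big\}+\log d.$$
*The lower bound uses only smooth, strongly convex sources for which some deterministic weight has risk at most $r$. Its terms $r$ and $\log d$ hold even when $g$ is fully known.*

For instance, take $r=\log d$ and $\kappa$ polynomial in $d$. One solve gives risk of order $\sqrt{d\log d}$. Reaching risk $O(\log d)$ takes order $(d\log d)^{1/4}$ solves.

**Remark 1 (Quadratic sources).** Suppose $g$ is quadratic with Hessian eigenvalues $\nu_i$. The risk of $\theta_t$ is then $\sum_i(1+t^2\nu_i^2b_i^2)/(1+t\nu_i)^2$, where the $b_i$ are the coordinates of $\theta_\infty-\theta^*$ in the eigenbasis. This changes by at most a factor 4 when $t$ changes by at most a factor 2. A dyadic grid therefore competes with the best deterministic weight. The sources that force polynomially many solves in Theorem 3 are not quadratic.

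**Remark 2 (Singular designs and inexact solves).** Theorems 1 and 2 hold for singular $\hat\Sigma_Q$, with $d$ equal to its rank. It suffices to define $g$ by minimizing $\hat R_P$ along the kernel of $\hat\Sigma_Q$.

The candidates in Theorem 2 may also be computed approximately from $y^+$, for example by SGD. If each is within distance $\eta$ of the exact one, Lemma 4 shows that the bound on the root risk grows by at most $\eta$.

## 5 Analysis Overview

This section derives the theorems from six lemmas, which are proved in the appendices.

### 5.1 Upper Bound Analysis

The first lemma says that the path can move far only if the weight and the slack both change.

**Lemma 1 (Path regularity).** *The map $t\mapsto\theta_t$ is continuous on $[0,\infty]$. For $0\le s<t\le\infty$,*
$$\|\theta_t-\theta_s\|^2\le\frac{t-s}{t+s}\,(\rho_t^2-\rho_s^2),\tag{3}$$
*where the fraction is read as 1 if $t=\infty$. In particular, $\rho_t$ is nondecreasing. Also, $\theta[\rho]=\theta_t$ for every $t$ with $\rho_t=\min\{\rho,\rho_\infty\}$.*

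The noise added in Step 1 can ruin a given weight. It cannot ruin the best weight.

**Lemma 2 (Noise inflation).** *For all $c\ge1$, $t\in(0,\infty)$ and $\xi\in\mathbb R^d$,*
$$\|\theta_{ct}(\theta^*+c\xi)-\theta^*\|\le c\,\|\theta_t(\theta^*+\xi)-\theta^*\|.$$

Now consider the path computed from $y^+$. Let $t^*$ be the smallest minimizer of $\|\theta_t-\theta^*\|$, and let $\ell$ be the minimum. Define
$$Z=\big|\rho_{t^*}/c-\sqrt d\big|,\qquad e(Z)=Z-\max\{z\in\mathcal Z:z\le Z\},\qquad W=2c^2e(Z)(\sqrt d+Z).$$

**Lemma 3 (Localization).** *The following hold for $\alpha\in[0,1]$, where $\alpha=0$ means $y^+=y$.*

*(a) $\|\ell\|_{L^2}\le c\sqrt{r^*}$ and $\|Z\|_{L^2}\le\sqrt{r^*}+\sqrt2$.*

*(b) Some candidate $\theta[c(\sqrt d\pm z)]$ is within squared distance $W$ of $\theta_{t^*}$.*

*(c) If Step 3 is used, some candidate is within squared distance $\frac{\Lambda}{2m}W+1+4c^2Z^2$ of $\theta_{t^*}$.*

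**Lemma 4 (Selection).** *Let $\mathcal C$ be a set of at most $K$ candidates that contains $\theta_\infty$ and is independent of $y^-$. Then*
$$\big(\mathbb E\|\hat\theta-\theta^*\|^2\big)^{1/2}\le\Big\|\min_{\theta\in\mathcal C}\|\theta-\theta^*\|\Big\|_{L^2}+C\sqrt{\log(K/\tau)/\alpha}.$$
*Moreover, $\|\hat\theta-\theta^*\|\le\|\theta_\infty-\theta^*\|$ with probability at least $1-\tau$.*

**Proof of Theorem 1.** Apply Lemma 3 with $\alpha=0$ and $\mathcal Z=\{0\}$, so that $W=2Z(\sqrt d+Z)$. The risk is at most
$$2\,\mathbb E\ell^2+2\,\mathbb EW\lesssim r^*+1+\sqrt{d(r^*+1)}.$$
The claim follows from $r^*\le d$. ∎

**Proof of Theorem 2.** The grid has $O(m\log d)$ points. If $Z\le4\sqrt d$, then $e(Z)\le(1+Z)/m$, and so $W\lesssim\sqrt d\,(1+Z)/m$.

Suppose instead that $Z>4\sqrt d$. Taking $t=0$ shows that $\ell\le c\|\xi^+\|$. Hence
$$c(\sqrt d+Z)=\rho_{t^*}\le\ell+c\|\xi^+\|\le2c\|\xi^+\|.$$
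This gives $\|\xi^+\|-\sqrt d\ge3Z/8$, so $W\lesssim Z^2\lesssim(\|\xi^+\|-\sqrt d)^2$. We also have
$$\mathbb E(\|\xi^+\|-\sqrt d)^2\le\mathbb E(\|\xi^+\|^2-d)^2/d=2.\tag{4}$$
Together with Lemma 3(a), the two cases give $\mathbb EW\lesssim1+\sqrt{d(r^*+1)}/m$.

By Lemmas 3 and 4, the root risk is at most
$$c\sqrt{r^*}+\sqrt{\mathbb EW}+C\sqrt{\log(K/\tau)/\alpha}.$$
Square this using $(a+b)^2\le(1+\alpha)a^2+(1+1/\alpha)b^2$. The comparison with $\theta_\infty$ is part of Lemma 4. ∎

**Proof of the upper bound in Theorem 3.** For $k\le3$, use Theorem 1, noting that $\log\kappa\ge\log16$.

For $k\ge4$, set $m=\min\{d,\lfloor(k-1)/3\rfloor\}$, $\alpha=1$ and $\tau=\frac12$. Use Step 3 if $\kappa<\infty$, and take
$$\mathcal Z=\big\{\sqrt r\,i/(m-i):\ 0\le i<m\big\}.$$
This makes at most $3m+1\le k$ solves.

Write $Z=\sqrt r\,x/(1-x)$ with $x\in[0,1)$. The grid corresponds to the multiples of $1/m$ in the variable $x$. The derivative $dZ/dx=(\sqrt r+Z)^2/\sqrt r$ is increasing, so
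$$e(Z)\le\min\Big\{Z,\ \frac{(\sqrt r+Z)^2}{m\sqrt r}\Big\}.$$
Since $\mathbb EZ^2\lesssim r$, we get $\mathbb EW\lesssim r+\sqrt{dr}/m$. As $\Lambda\lesssim\log\kappa$, Lemmas 3 and 4 bound the risk by a constant times
$$r+\frac{\sqrt{dr}}{m}\min\Big\{1,\frac{\log\kappa}{m}\Big\}+\log d.$$
Either $m\asymp k$, or $m=d$ and the middle term is at most 1. ∎

### 5.2 Lower Bound Analysis

For intuition, start with a source whose level sets are concentric balls of radius at most $\sqrt r$. Add to one level set a slightly larger ball centered at $\theta^*$, where $\|\theta^*\|^2=D\gg r$, and convexify. At the right weight, the weighted ERM lands in the new ball and has loss at most $r$.

However, a unit vector computed from $y$ has inner product only $O(D/\sqrt d)$ with $\theta^*$. In such directions the new ball protrudes by only $O(D/\sqrt d)$. There are therefore about $\sqrt{dr}/D$ separate levels at which to hide it. The formal construction is simplest in terms of convex conjugates.

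**Parameters.** Given an integer $N\ge1$, set
$$\gamma=\min\Big\{1,\frac{\log\kappa}{4N}\Big\},\quad q=1+\gamma,\quad h=\frac{\sqrt r}{4N},\quad\delta=\frac{h\gamma}{16},\quad D=\frac{\delta\sqrt d}{16}=\frac{\gamma\sqrt{dr}}{1024N}.$$
We use the construction only when
$$D\ge\max\{r,\log d\}.\tag{5}$$
Note that $D\le d$, and that (5) implies $d\ge1024N$.

**The Sources.** Let $\phi(s)=h\sum_{i=1}^N(s-q^i)_+$ and $F_0(w)=\phi(\|w\|)$. Choose a set $\mathcal J\subseteq\{1,\dots,N\}$ and vectors $v_j$, $j\in\mathcal J$, with $\|v_j\|^2\le D$. Define
$$\Pi_j(w)=\langle w,v_j\rangle+\phi(q^j)+\big(j-\tfrac12\big)h\,(\|w\|-q^j)+\delta\|w\|,\qquad F=\max\Big\{F_0,\ \max_{j\in\mathcal J}\Pi_j\Big\}.$$
All these functions are convex. With $M=2\sqrt d\,q^N$ and $\mu=d^{-3/2}$, the source is
$$g(\theta)=\max_w\Big\{\langle w,\theta\rangle-F(w)-\frac{\|w\|^2}{2M}\Big\}+\frac\mu2\|\theta\|^2.\tag{6}$$

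By standard conjugate duality [18], the maximizer $w(\theta)$ is unique and $M$-Lipschitz, and $\nabla g(\theta)=w(\theta)+\mu\theta$. So $g$ is $\mu$-strongly convex and $(M+\mu)$-smooth. Since $q^N\le\kappa^{1/4}$ and $d^2\le\kappa^{1/2}$, its condition number is at most
$$1+2d^2q^N\le1+2\kappa^{3/4}\le\kappa.$$

Write $g_0$ and $w_0$ for the case $\mathcal J=\emptyset$. Define the windows
$$I_j=\{s>0:\ |1-q^j/s|\le\gamma/4\}.$$
They are pairwise disjoint, because $(1+\gamma/4)/(1-\gamma/4)<q$.

**Lemma 5 (A planted vector is hidden).** *If $\|w\|\notin I_j$ and $\langle w,v_j\rangle\le\delta\|w\|$, then $\Pi_j(w)<F_0(w)$. If $w=w_0(\theta)$ satisfies these two conditions for every $j\in\mathcal J$, then $g=g_0$ in a neighborhood of $\theta$.*

**Lemma 6 (The right weight finds it).** *Assume (5), and let $\theta^*=v_j$ for some $j\in\mathcal J$. Then there is a deterministic $t_j$ with $\mathbb E\|\theta_{t_j}(y)-\theta^*\|^2\le r$.*

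**Proof of the lower bound in Theorem 3.** We treat the three terms separately.

*The term $r$.* Take $g=\frac12\|\cdot\|^2$, and draw $\theta^*$ uniformly from $\{\pm\beta\}^d$ with $\beta^2=r/d\le1$. The source ERM has loss $r$, so $r^*\le r$.

Any estimator gets the sign of a given coordinate wrong with probability at least $\mathbb P(N(0,1)>1)$. Each such error costs at least $\beta^2$, so the Bayes risk is $\gtrsim r$. This proves the whole lower bound for $d$ below any fixed constant. From now on we take $d$ large.

*The term $\log d$.* The class grows with $r$, so we may take $r=1$. Let $N=\lfloor d^{1/8}\rfloor$. Then $\gamma\ge1/N$ and $D\ge d^{1/4}/1024$, so (5) holds for large $d$.

Take $\mathcal J=\{1,\dots,N\}$ and $v_j=\sqrt{(\log N)/2}\;e_j$. This defines a single source $g$, which we reveal to the learner. By Lemma 6, every pair $(g,v_j)$ belongs to the class.

Let $\theta^*=v_J$ with $J$ uniform. The mutual information between $J$ and $y$ is at most $\|v_1\|^2/2=\frac14\log N$. For $N\ge16$, Fano's inequality shows that $J$ is misidentified with probability at least $\frac12$. Since $\|v_i-v_j\|^2=\log N$ for $i\ne j$, the Bayes risk is at least $\frac18\log N\gtrsim\log d$.

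*The computational term.* Let $N=4k$, so that
$$D\asymp\frac{\sqrt{dr}}k\min\Big\{1,\frac{\log\kappa}{k}\Big\}.$$
If (5) fails, this is dominated by the two terms above. So assume (5).

Draw $J$ uniformly from $\{1,\dots,N\}$. Independently, draw $v$ uniformly from $\{\pm\beta\}^d$, now with $\beta^2=D/d$. Take $\mathcal J=\{J\}$ and $\theta^*=v_J=v$. Every resulting instance belongs to the class, by Lemma 6.

Fix a $k$-solve procedure and its internal randomness. Consider the *reference run*, in which it receives the true $y=v+\xi$ but its solves are answered using $g_0$. Let $\theta^{(1)},\dots,\theta^{(k)}$ be the answers and $\bar\theta$ the output. These are functions of $y$ alone.

Given $y$, the coordinates of $v$ are independent, with means $\beta\tanh(\beta y_i)$. The vector of means has norm at most $\beta^2\|y\|$. This is at most $\delta/2$ when $\|y\|\le8\sqrt d$. For such $y$ and any unit vector $b$ determined by $y$, Hoeffding's inequality gives
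$$\mathbb P\big(\langle b,v\rangle>\delta\mid y\big)\le\exp\big(-\delta^2/(8\beta^2)\big)=e^{-32D}\le d^{-32}.$$
Also $\mathbb P(\|y\|>8\sqrt d)\le\frac1{32}$, since $\mathbb E\|y\|^2\le2d$. As $k+1\le d$, with probability at least $\frac{15}{16}$ we have
$$\langle w_0(\theta^{(i)}),v\rangle\le\delta\|w_0(\theta^{(i)})\|\ \text{ for all }i,\qquad\text{and}\qquad\langle\bar\theta,v\rangle\le\delta\|\bar\theta\|.\tag{7}$$

The index $J$ is independent of the reference run, and the windows are disjoint. So with probability at least $1-k/N=\frac34$, none of the norms $\|w_0(\theta^{(i)})\|$ lies in $I_J$.

Both events hold together with probability at least $\frac12$. In that case Lemma 5 gives $g=g_0$ near every $\theta^{(i)}$.

We claim that the real run then coincides with the reference run. Suppose they agree before the $i$-th solve, so that both submit the same $\psi$. The point $\theta^{(i)}$ minimizes $g_0+\psi$, so it is a local minimizer of $g+\psi$. By strong convexity it is the unique global minimizer. The values and gradients of $g$ and $g_0$ also agree there. The claim follows by induction.

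The real output is thus $\bar\theta$. By (7),
$$\|\bar\theta-v\|^2\ge\|\bar\theta\|^2-2\delta\|\bar\theta\|+D\ge D-\delta^2\ge D/2,$$
where we used $\delta^2\le r/64^2$ and (5). The Bayes risk is therefore at least $D/4$. ∎

## 6 Conclusion

At the critical slack, a single tracked constraint attains the geometric mean of the target-only risk and the risk of the best weight. For general convex sources no single program does better, and Theorem 3 gives the value of additional programs up to constants.

Several questions remain open. We do not know whether the lower bound holds when the source is a logistic or hinge risk. We have not determined the trade-off for $\kappa<d^4$, or whether adapting to an unknown $r^*$ must cost a logarithmic factor in the number of solves. Finally, Algorithm 1 relies on Gaussian target noise of known variance.

## A Missing Proofs in Section 5.1

**Proof of Lemma 1.** Let $0<s<t<\infty$, and write $x_t=\theta_t-y$. Optimality gives $-x_t/t\in\partial g(\theta_t)$, and likewise for $s$. Monotonicity of $\partial g$ yields
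$$\langle tx_s-sx_t,\ x_t-x_s\rangle\ge0.$$
Substituting the identity
$$2(tx_s-sx_t)=(t-s)(x_t+x_s)-(t+s)(x_t-x_s)$$
gives (3). This step holds for any finite convex function, whether or not it has a minimizer.

Inequality (3) implies that $\rho_t$ is nondecreasing and that the path is continuous on $(0,\infty)$. For the endpoints, compare the objective at $\theta_t$ with its values at $y$ and at $\theta_\infty$. This gives
$$\rho_t^2\le2t\,(g(y)-\min g),\qquad \rho_t\le\rho_\infty,\qquad g(\theta_t)-\min g\le\rho_\infty^2/(2t).$$
The first bound gives continuity at $0$. The other two, with uniqueness of the minimizer, give continuity at $\infty$. Then (3) extends to the endpoints by taking limits.

For the last claim, let $0<\rho<\rho_\infty$ and take $t$ with $\rho_t=\rho$. A feasible $\theta$ with $g(\theta)\le g(\theta_t)$ has weighted objective no larger than that of $\theta_t$, so it equals $\theta_t$. The case $\rho=0$ is trivial. If $\rho\ge\rho_\infty$, then $\theta[\rho]=\theta_\infty$, and (3) shows that $\theta_t=\theta_\infty$ whenever $\rho_t=\rho_\infty$. ∎

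**Proof of Lemma 2.** Let $f(\theta)=tg(\theta)-\langle\xi,\theta\rangle$. Expanding the square shows that, for every $b>0$,
$$\theta_{bt}(\theta^*+b\xi)=\arg\min_\theta\Big\{b\,f(\theta)+\tfrac12\|\theta-\theta^*\|^2\Big\}.$$
As $b$ varies, these points form the path of $f$ centered at $\theta^*$. Let $R_b$ be their distance from $\theta^*$. For $c>1$, inequality (3) applied to $f$ gives
$$(R_c-R_1)^2\le\frac{c-1}{c+1}(R_c^2-R_1^2).$$
If $R_c>R_1$, divide by $R_c-R_1$ and rearrange to get $R_c\le cR_1$. Otherwise there is nothing to prove. ∎

**Proof of Lemma 3.** (a) Apply Lemma 2 with $\xi=\xi^+$, and take the infimum over $t$. This gives $\mathbb E\ell^2\le c^2r^*$. The triangle inequality gives $|\rho_{t^*}-c\|\xi^+\||\le\ell$. Hence $Z\le\ell/c+|\|\xi^+\|-\sqrt d|$, and (4) finishes the bound.

(b) Let $z=Z-e(Z)$. One of the radii $c(\sqrt d\pm z)$ lies between $c\sqrt d$ and $\rho_{t^*}$; call it $\rho'$. Then
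$$|\rho'-\rho_{t^*}|=c\,e(Z),\qquad\rho'+\rho_{t^*}\le2c(\sqrt d+Z).$$
By Lemma 1, $\theta[\rho']=\theta_{t'}$ for some $t'$ with $\rho_{t'}=\min\{\rho',\rho_\infty\}$. This number lies between $\rho'$ and $\rho_{t^*}$. So $|\rho_{t'}^2-\rho_{t^*}^2|\le W$, and (3) applies.

(c) Let $B=2c\sqrt d$, so that $e^\Lambda\ge2\kappa B^2$. We first dispose of two extreme cases, using (3).

- If $\rho_{t^*}\le1$, then $\theta[1]$ is within distance 1 of $\theta_{t^*}$.
- If $\rho_{t^*}>B$, then $\theta[c\sqrt d]$ is within distance $\rho_{t^*}\le2cZ$ of $\theta_{t^*}$.

Now suppose that $1<\rho_{t^*}\le B$. Since $\|\nabla g(\theta_t)\|=\rho_t/t$, we have $\theta[1]=\theta_{t_0}$ and $t^*>t_0$. There are two further cases.

*Case $t^*\ge t_0e^\Lambda$.* We show that $a=\|\theta_{t^*}-\theta_\infty\|$ is at most 1. We may assume $t^*<\infty$. Strong convexity gives $\mu a\le B/t^*$. By (3), $\|\theta_{t_0}-\theta_{t^*}\|\le B$, so smoothness gives
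$$1/t_0\le L\|\theta_{t_0}-\theta_\infty\|\le L(B+a).$$
Combining the two bounds,
$$a\le\frac{\kappa t_0}{t^*}\,B(B+a)\le\frac{B+a}{2B}\le\frac{1+a}2.$$
Hence $a\le1$.

*Case $t_0<t^*<t_0e^\Lambda$.* Move from $t^*$ toward the parameter $t'$ of part (b). Stop at the first point $t''$ that equals either $t'$ or some $t_0e^{i\Lambda/m}$ with $0\le i\le m$. Then $\theta_{t''}$ is a candidate, and $|\log(t''/t^*)|\le\Lambda/m$. By monotonicity, $|\rho_{t''}^2-\rho_{t^*}^2|\le W$.

The fraction in (3) equals $\tanh(\frac12|\log(t''/t^*)|)$, which is at most $\Lambda/(2m)$. So $\|\theta_{t''}-\theta_{t^*}\|^2\le\Lambda W/(2m)$. ∎

**Proof of Lemma 4.** Condition on $\mathcal C$ and fix $\theta'\in\mathcal C$. Let $V$ be the maximum of $0$ and the numbers $\langle\xi^-,\theta-\theta'\rangle/\|\theta-\theta'\|$, over $\theta\in\mathcal C\setminus\{\theta'\}$. Then $\mathbb P(V>x)\le Ke^{-x^2/2}$ for $x\ge0$, and so $\mathbb EV^2\le2\log K+2$.

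The definition of $\hat\theta$ gives
$$\|\hat\theta-\theta^*\|^2-\|\theta'-\theta^*\|^2\le2c'V\|\hat\theta-\theta'\|+2c'u\big(\|\theta'-\theta_\infty\|-\|\hat\theta-\theta_\infty\|\big).\tag{8}$$
The right side is at most $2c'(V+u)(\|\hat\theta-\theta^*\|+\|\theta'-\theta^*\|)$. Therefore
$$\|\hat\theta-\theta^*\|\le\|\theta'-\theta^*\|+2c'(V+u).$$
Take $\theta'$ to be the candidate closest to $\theta^*$, and use $c'^2\le2/\alpha$. This proves the first claim.

For the second claim, take $\theta'=\theta_\infty$. The right side of (8) becomes $2c'(V-u)\|\hat\theta-\theta_\infty\|$, and $\mathbb P(V>u)\le\tau$. ∎

## B Missing Proofs in Section 5.2

The function $\phi$ has slope $(j-1)h$ on $[q^{j-1},q^j]$ and slope $jh$ on $[q^j,q^{j+1}]$. By convexity, writing $s=\|w\|$,
$$\Pi_j(w)-F_0(w)\le\langle w,v_j\rangle+\delta s-\frac h2|s-q^j|,\tag{9}$$
with equality when $s\in[q^{j-1},q^{j+1}]$. In particular $\Pi_j(0)<0$, so $F\ge0=F(0)$.

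**Proof of Lemma 5.** The case $w=0$ was just noted. If $s>0$ and $s\notin I_j$, then
$$\frac h2|s-q^j|>\frac{h\gamma s}8=2\delta s.$$
So (9) gives the first claim.

For the second claim, $F\ge F_0$ implies $g\le g_0$ everywhere. By the first claim and the continuity of $w_0$, we have $F(w_0(\theta'))=F_0(w_0(\theta'))$ for all $\theta'$ near $\theta$. Substituting $w=w_0(\theta')$ in (6) gives $g(\theta')\ge g_0(\theta')$. ∎

**Proof of Lemma 6.** Let $a=(j-\frac12)h+\delta$, so that $0<a\le\sqrt r/4$. Set
$$t=t_j=\frac{\sqrt d-a}{q^j}.$$
Then $\sqrt d/(2q^N)\le t\le\sqrt d$. It follows that $t\mu\le1/d$ and $tM\ge d$.

*Step 1: removing the smoothing.* Let $p$ be the proximal map of $tF^*$, where $F^*$ is the convex conjugate of $F$. This map is nonexpansive [18], and
$$p(x+tw)=x\quad\text{if and only if}\quad x\in\partial F(w).$$
Since $F$ is $2\sqrt D$-Lipschitz, $\|p(y)\|\le2\sqrt D$ for all $y$.

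Write $\theta=\theta_t(y)$ and $w=w(\theta)$. Optimality of $\theta$ gives $y=(1+t\mu)\theta+tw$. The maximum in (6) is nonnegative and $F\ge0$, so $\langle w,\theta\rangle\ge0$. Hence $\|\theta\|\le\|y\|$ and $t\|w\|\le\|y\|$.

Optimality of $w$ in (6) gives $\theta-w/M\in\partial F(w)$. Therefore
$$\theta-w/M=p\big(y-t\mu\theta-w/M\big).$$
By nonexpansiveness,
$$\|\theta_t(y)-p(y)\|\le t\mu\|\theta\|+2\|w\|/M\le3\|y\|/d.\tag{10}$$

*Step 2: a good event.* Let $E$ be the event that
$$\big|\|\xi\|-\sqrt d\big|\le\frac{\gamma\sqrt d}{32}\qquad\text{and}\qquad|\langle\xi,v_i\rangle|\le\frac{\delta\sqrt d}{4}=4D\ \text{ for all }i\in\mathcal J.$$
By (5), $\gamma\sqrt d/32=32ND/\sqrt r\ge32\sqrt D$. Also $|\mathbb E\|\xi\|-\sqrt d|\le1$. Gaussian concentration shows that each of these at most $N+1$ conditions fails with probability at most $2e^{-8D}$. Thus $\mathbb P(E^c)\le2d^{-7}$.

*Step 3: computing $p(y)$ on $E$.* Let $b=\xi/\|\xi\|$. On $E$ we have $\|\xi\|-a\ge\sqrt d/2$, and $|\langle b,v_i\rangle|\le\delta/2$ for all $i\in\mathcal J$. Put $s=(\|\xi\|-a)/t$ and $w'=sb$. Then
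$$\Big|1-\frac{q^j}{s}\Big|=\frac{\big|\|\xi\|-\sqrt d\big|}{\|\xi\|-a}\le\frac{\gamma}{16}.$$
So $s$ lies both in $I_j$ and in $[q^{j-1},q^{j+1}]$. The equality case of (9) gives
$$\Pi_j(w')-F_0(w')\ge s\Big(-\frac\delta2+\delta-\frac{h\gamma}{32}\Big)=0.$$
For $i\ne j$ we have $s\notin I_i$, so $\Pi_i(w')<F_0(w')$ by Lemma 5.

Hence $F(w')=\Pi_j(w')$, and the gradient $\nabla\Pi_j(w')=v_j+ab$ belongs to $\partial F(w')$. Since $v_j+ab+tw'=v_j+\xi=y$, we conclude that $p(y)=v_j+ab$. Thus $\|p(y)-v_j\|=a\le\sqrt r/4$ on $E$.

*Step 4: the risk.* Outside $E$, we have $\|p(y)-v_j\|^2\le9D\le9d$. Combining this with (10) and $\mathbb E\|y\|^2\le2d$ gives
$$\big(\mathbb E\|\theta_t(y)-v_j\|^2\big)^{1/2}\le\sqrt{r/16+18d^{-6}}+3\sqrt{2/d}\le\sqrt r,$$
because $r\ge1$ and $d\ge1024$. ∎
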